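\documentclass[11pt,reqno]{amsproc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Global convergence of Newton's method on graphs]{Global Quadratic Convergence of Newton's Method for Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Newton's method for dynamical optimal transport on a connected graph. Its quadratic convergence is known under four hypotheses: the geodesic stays positive, a shooting Jacobian is invertible, the time integration is exact, and the initial guess is close to the solution. We remove all four for a class of concave weights that contains the arithmetic, logarithmic, geometric and harmonic means. For the symplectic Euler discretization, with any number $M$ of time steps and any positive endpoints, a safeguarded Newton iteration converges quadratically from every positive initial path, even if the optimal density vanishes somewhere. If it does not vanish, the number of iterations before the quadratic phase is bounded by an explicit polynomial that does not involve $M$. We also prove that the shooting Jacobian is invertible along all positive geodesics on all graphs if and only if the weight is concave.
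\end{abstract}

\maketitle

\section{Introduction}

The Benamou--Brenier formula \cite{BB} describes optimal transport (OT) as the motion of least kinetic energy between two densities. Maas \cite{Maas}, Mielke \cite{Mielke} and Chow, Huang, Li and Zhou \cite{CHLZ} carried this description over to finite graphs. There the mass sits on vertices and moves along edges, and the mobility of an edge is a mean $\theta$ of the masses at its ends.

Given a connected weighted graph $G=(V,E,\Omega)$ and probability vectors $\mu,\nu$, the problem is to compute a minimizer of
\begin{equation}\label{eq:OT}
W(\mu,\nu)^2=\inf_{\rho,v}\Big\{\int_0^1\|v\|_\rho^2\,dt:\ \dot\rho+\operatorname{div}_G^\theta(\rho v)=0,\ \rho(0)=\mu,\ \rho(1)=\nu\Big\}.
\end{equation}
The notation is recalled in Section~\ref{sec:scheme}. A minimizer that stays positive solves a Hamiltonian two-point boundary value problem.

Cui, Dieci and Zhou \cite{CDZshoot} solved this boundary value problem on lattices by multiple shooting. Chen, Cui, Dieci and Zhou \cite{CCDZ} treated general graphs by a finite-difference Newton method in a spanning-tree gauge. Their main result \cite[Theorem~3.1]{CCDZ}, like \cite[Theorem~3.1]{CDZshoot}, gives quadratic convergence under the following hypotheses:
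\begin{enumerate}
\item[(H1)] the boundary value problem has a unique solution, and its density stays positive;
\item[(H2)] the derivative of $\rho(1)$ with respect to the initial velocity is invertible;
\item[(H3)] the equations are integrated exactly over each time step;
\item[(H4)] the initial guess is sufficiently close to the solution.
\end{enumerate}
Hypothesis (H2) is verified in \cite[Lemma~3.1]{CDZshoot} for short times on a one-dimensional lattice. Hypothesis (H1) can fail: Gangbo, Li and Mou \cite[Proposition~3.11]{GLM} found a geodesic between positive densities that touches the boundary of the simplex.

Other methods start from the convex form of \eqref{eq:OT}. Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} proved $\Gamma$-convergence of a time discretization and solved it by proximal splitting. Li, Yin and Osher \cite{LYO} applied Newton's method to a forward-difference discretization after adding a Fisher information term. This term enforces positivity but changes the minimizer. Natale and Todeschi \cite{NT} used a barrier method for finite volume schemes. General interior point theory \cite{NN} bounds the number of iterations by a multiple of $\log(1/\mathrm{tol})$, with a factor that grows with the number $M$ of time steps. For mean field games on graphs, Cui and Dang \cite{CD} recently showed that a symplectic Euler scheme converges with first order and has a nonsingular Newton matrix. In their model a noise term keeps the density positive.

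A global theory for \eqref{eq:OT} meets two difficulties. First, the action may stay finite at the boundary of the simplex, so it does not keep the iterates positive, and it need not be differentiable at its minimizer. Second, the logarithmic barrier has one term for each vertex and time level, so its usual complexity bound deteriorates as $M\to\infty$.

We address the first difficulty by running Newton's method on a face of the feasible set, and the second by using the barrier $\frac12\log(1+\tau/\rho^2)$, where $\tau=1/M$. Our main result, Theorem~\ref{thm:main}, assumes none of (H1)--(H4). It shows that accuracy $\mathrm{tol}$ is reached after
\[
k_*+\log_2\log_2(1/\mathrm{tol})
\]
iterations, with an explicit bound on $k_*$. For positive solutions this bound is polynomial and does not involve $M$. Theorem~\ref{thm:local} then returns to the two systems of \cite{CCDZ}. It shows that (H2) is automatic exactly when $\theta$ is concave, and it gives a radius of quadratic convergence independent of $M$.

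Several ingredients are classical. We use self-concordance \cite{NN,Nes}, the identification of active constraints from an error bound \cite{FFK}, the monotonicity identity of Lasry and Lions \cite{LL}, and Keller's stability argument for difference schemes \cite{Keller}. Inverse powers were used as barriers for state constraints by Schiela \cite{Schiela}. To our knowledge, the mesh-independent self-concordance estimate (Lemma~\ref{lem:key}) and the quadratic growth at degenerate minimizers (Lemma~\ref{lem:growth}) are new.

Section~\ref{sec:scheme} describes the discretization and the algorithm. Section~\ref{sec:prop} contains the convergence and error analysis, and Section~\ref{sec:ex} gives examples.

\section{A safeguarded Newton iteration on graphs}\label{sec:scheme}

We first fix the notation, and then derive the iteration from a discrete action.

\subsection{The OT problem and its geodesic equation}

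The graph $G$ is simple, undirected and connected, with $N\ge2$ vertices and edge weights $\omega_{ij}>0$. Sums over $e\in E$ count each edge once. We put
\[
D=\max_i\sum_{j\in\mathcal N(i)}\omega_{ij},\qquad \omega_{\min}=\min_{e\in E}\omega_e,
\]
where $\mathcal N(i)$ is the set of neighbors of $i$. The probability simplex is $\mathcal P(G)$, and its interior is $\mathcal P_o(G)$. Throughout, $\mu,\nu\in\mathcal P_o(G)$, $\ip\cdot\cdot$ is the Euclidean product, and $\|\cdot\|$ is the maximum norm over all indices.

A \emph{weight} is a continuous, symmetric, positively $1$-homogeneous function $\theta$ on $[0,\infty)^2$ that is $C^3$ on $(0,\infty)^2$ and satisfies $\min(a,b)\le\theta(a,b)\le\max(a,b)$. We write $f(x)=\theta(x,1)$ and $\theta_{ij}(\rho)=\theta(\rho_i,\rho_j)$.

\begin{definition}
A weight is \emph{admissible} if it is concave and, for some $\beta\ge3$,
\begin{equation}\label{eq:adm}
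|xf'''(x)|\le\beta|f''(x)|\qquad\text{for all }x>0.
\end{equation}
\end{definition}

Condition \eqref{eq:adm} is a compatibility condition of the kind introduced in \cite{NN}. The usual means satisfy it with $\beta=3$; see Example~\ref{ex:means}.

For a skew-symmetric edge field $v$ and a potential $S\in\mathbb R^N$, let
\begin{gather*}
\|v\|_\rho^2=\sum_{e\in E}\theta_e(\rho)v_e^2,\qquad
\operatorname{div}_G^\theta(\rho v)_i=\sum_{j\in\mathcal N(i)}\sqrt{\omega_{ij}}\,\theta_{ij}(\rho)v_{ij},\\
(\nabla S)_{ij}=\sqrt{\omega_{ij}}(S_j-S_i),\qquad L(\rho)S=-\operatorname{div}^\theta_G(\rho\nabla S).
\end{gather*}
A concave weight is nondecreasing in each argument and is at most $(a+b)/2$. For such a weight and $\rho\in\mathcal P(G)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flux}
\sum_{j\in\mathcal N(i)}\sqrt{\omega_{ij}}\,\theta_{ij}(\rho)|v_{ij}|\le\sqrt{D/2}\,\|v\|_\rho .
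\end{equation}

The Hamiltonian and the Lagrangian are
\[
H(\rho,S)=\tfrac12\ip S{L(\rho)S}=\tfrac12\|\nabla S\|_\rho^2,\qquad
\ell(\rho,\sigma)=\sup_S\{\ip\sigma S-H(\rho,S)\}.
\]
Thus $\ell=\frac12\ip\sigma{L(\rho)^{-1}\sigma}$ if $\sigma$ is in the range of $L(\rho)$, with the inverse taken on that range, and $\ell=+\infty$ otherwise. Minimizing over $v$ in \eqref{eq:OT} gives $W^2=2\inf\int_0^1\ell(\rho,\dot\rho)\,dt$. If $\theta$ is concave, then $\ell$ is jointly convex and lower semicontinuous.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The geodesic equation for $x=(\rho,S)\in\mathcal P_o(G)\times\mathbf 1^\perp$ is
\begin{equation}\label{eq:geo}
\dot x=\mathcal V(x):=\big(L(\rho)S,\,-\Pi\,\partial_\rho H(\rho,S)\big),\qquad\rho(0)=\mu,\quad\rho(1)=\nu .
\end{equation}
We call its solutions on $[0,1]$ \emph{positive solutions}. The velocities on a spanning tree, which are the unknowns in \cite{CCDZ}, are linear coordinates for $S\in\mathbf 1^\perp$. Newton's method does not depend on this choice of coordinates.

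\subsection{A variational finite-difference scheme and its faces}

Let $M\ge2$, $\tau=1/M$, $t_m=m\tau$ and $\partial x^m=(x^{m+1}-x^m)/\tau$. We consider three systems of the form
\begin{equation}\label{eq:sys}
\partial x^m=\mathcal V_\tau(x^m,x^{m+1})\quad(0\le m<M),\qquad\rho^0=\mu,\quad\rho^M=\nu .
\end{equation}
With $\varphi_t$ the flow of $\mathcal V$, their right-hand sides are
\[
\widetilde{\mathbf F}:\ \int_0^1\mathcal V(\varphi_{s\tau}(x^m))\,ds,\qquad
\mathbf F:\ \mathcal V(\rho^m,S^m),\qquad
\mathbf F_{\rm s}:\ \mathcal V(\rho^m,S^{m+1}).
\]
The first two are the exact and left-rectangle systems of \cite{CCDZ}. The third is the symplectic Euler scheme; see \cite{CDZtime} for symplectic schemes in this setting.

The advantage of $\mathbf F_{\rm s}$ is that it extends to the boundary of the simplex. Let $X$ be the affine space of paths $(\rho^0,\dots,\rho^M)$ with $\rho^0=\mu$, $\rho^M=\nu$ and unit mass at every level. Define
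\begin{equation}\label{eq:action}
A(\rho)=\tau\sum_{m=0}^{M-1}\ell(\rho^m,\partial\rho^m),
\end{equation}
with $A=+\infty$ if some entry is negative. At a positive path, put $S^{m+1}=L(\rho^m)^{-1}\partial\rho^m$. The gradient of $A$ in $\rho^m$ is then $S^m-S^{m+1}-\tau\Pi\,\partial_\rho H(\rho^m,S^{m+1})$. Hence the positive critical points of $A$ are exactly the solutions of $\mathbf F_{\rm s}$, whose remaining equation only defines $S^0$. In general, we define the discrete solution as the minimizer of $A$.

Let $\mathcal I=V\times\{1,\dots,M-1\}$ and $Z\subset\mathcal I$. Let $G_Z^m$ be the subgraph of $G$ obtained by deleting the edges with both ends in $Z$ at level $m$ and, if $\theta(1,0)=0$, also those with one end in $Z$. For a nonnegative path with zero set $Z$, the deleted edges are those with $\theta_e(\rho^m)=0$. Define
\begin{align*}
X_Z&=\{\rho\in X:\ \rho=0\text{ on }Z,\ \ \partial\rho^m\text{ sums to zero on each component of }G_Z^m\text{ for all }m\},\\
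U_Z&=\{\rho\in X_Z:\ \rho>0\text{ off }Z\}.
\end{align*}
A path of finite action with zero set $Z$ belongs to the face $U_Z$. On $U_Z$ the kernels of the matrices $L(\rho^m)$ are fixed, so $A$ is $C^3$ there. The spanning tree of \cite{CCDZ} thus becomes a spanning forest of $G_Z^m$. The set of positive paths is $U:=U_\emptyset$. On it we use the barrier
\begin{equation}\label{eq:barrier}
B(\rho)=\sum_{(i,m)\in\mathcal I}\psi(\rho_i^m),\qquad\psi(r)=\frac12\log\Big(1+\frac\tau{r^2}\Big)>0 .
\end{equation}

\begin{algorithm}[ht]
\caption{Safeguarded Newton solver for OT on a graph}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a path $z^{(0)}\in U$, for instance $(1-t_m)\mu+t_m\nu$.
\State Put $A_0=A(z^{(0)})$, $\Lambda=1+DA_0$ and $\kappa=25\beta\sqrt{\min(\Lambda,M)}$.
\State Put $\eps_j=2^{-j}A_0/(1+B(z^{(0)}))$ and $\Phi_j=A/\eps_j+B$. Set $y=z=z^{(0)}$ and $j=0$.
\For{$k=1,2,\dots$}
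\State Compute the Newton direction $d$ of $\Phi_j$ at $z$ in $X$, and $\lambda=\Phi_j''(z)[d,d]^{1/2}$.
\State If $\kappa\lambda>\frac12$, replace $z$ by $z+d/(1+\kappa\lambda)$. Otherwise replace $j$ by $j+1$.
\State Set $Z=\{(i,m)\in\mathcal I:\ z_i^m<2^{-j/4}\}$.
\State If $X_Z\ne\emptyset$, take the Euclidean projection of $z$ onto $X_Z$ as a candidate.
\State If $y\in U_Z$, take the full Newton iterate $y^+$ of $A|_{X_Z}$ at $y$ as a candidate.
\State Replace $y$ by the candidate in $U_Z$ of least action, or by $z$ if there is none.
\State \textbf{Output:} $y^{(k)}=y$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration needs at most two Newton solves and one linear projection, each coupling only adjacent time levels. The barrier enters only the auxiliary sequence $z$. The Newton steps for $y$ are undamped and use the unregularized action.
\end{remark}

\section{Properties of the safeguarded Newton method}\label{sec:prop}

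We prove global convergence first. We then treat the systems $\widetilde{\mathbf F}$ and $\mathbf F$, and finally the error of the time discretization.

\subsection{Global convergence of Newton's method}

In this subsection $\theta$ is admissible, and $C$ denotes constants that depend only on $\theta$ and $\beta$.

\begin{theorem}\label{thm:main}
Let $\theta$ be admissible, $\mu\ne\nu$ in $\mathcal P_o(G)$, $M\ge2$ and $z^{(0)}\in U$. Then $A$ has a unique minimizer $\rho_*$, and the iterates $y^{(k)}$ of Algorithm~\ref{alg} are well defined and converge Q-quadratically to $\rho_*$. There is an index $k_*$ such that
\begin{equation}\label{eq:rate}
\max\big\{\|y^{(k)}-\rho_*\|^2,\ D\big(A(y^{(k)})-A(\rho_*)\big)\big\}\le2^{-2^{k-k_*}}\qquad\text{for all }k\ge k_* .
\end{equation}
Let $c$ be the smallest positive entry of the two paths $z^{(0)}$ and $\rho_*$.
\begin{enumerate}
\item[(i)] In all cases, $k_*\le CNM^3\log\dfrac{\Lambda D}{c\,\omega_{\min}}$.
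\item[(ii)] If $\rho_*$ is positive, then $k_*\le CN\Lambda^{3/2}c^{-3}$, whatever the value of $M$.
\end{enumerate}
\end{theorem}

For the linear initial path we have
\begin{equation}\label{eq:Lambda}
\Lambda\le1+D/(c_0\lambda_2),
\end{equation}
where $c_0$ is the least entry of $\mu$ and $\nu$, and $\lambda_2$ is the spectral gap of the weighted Laplacian of $G$. Indeed, $\theta_e\ge c_0$ along this path and $\ip{\nu-\mu}{\nu-\mu}\le2$.

The proof takes five lemmas. Since $A$ is lower semicontinuous and the nonnegative paths form a compact set, a minimizer exists. Fix one, call it $\rho_*$, and let $A_*$ be its action and $Z_*$ its zero set.

Let $\rho\in U_Z$, and let $h$ be a direction in $X_Z$, so that $h^0=h^M=0$. Put $u=h/\rho$ off $Z$ and $u=0$ on $Z$. We abbreviate $A''=A''(\rho)[h,h]$ and $A'''=A'''(\rho)[h,h,h]$, and likewise for other functions. At level $m$, let $L,L',L'',L'''$ be the value and the derivatives of $t\mapsto L(\rho^m+th^m)$ at $t=0$. Set
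\begin{gather*}
S=L^{-1}\partial\rho^m,\qquad\xi=L^{-1}(\partial h^m-L'S),\\
\ell_m=\tfrac12\ip S{LS},\qquad p_m=\ip\xi{L\xi},\qquad q_m=-\tfrac12\ip S{L''S}\ge0 .
\end{gather*}

\begin{lemma}\label{lem:der}
We have $A''=\tau\sum_m(p_m+q_m)$ and $|A'''|\le6\beta\|u\|A''$. Moreover,
\begin{equation}\label{eq:incr}
\|\partial\rho^m\|\le\sqrt{D\ell_m},\qquad\|\partial h^m\|\le\|u^m\|\sqrt{D\ell_m}+\sqrt{Dp_m/2}.
\end{equation}
If the positive entries of $\rho$ are at least $c'$, then
\begin{equation}\label{eq:coer}
\|h\|\le\Big(1+\frac{\sqrt{DA(\rho)}}{c'M}\Big)^M\sqrt{DA''} .
\end{equation}
In particular, the Hessian of $A$ is positive definite on every face.
\end{lemma}

\begin{proof}
Let $\phi(t)=\ell(\rho^m+th^m,\partial\rho^m+t\,\partial h^m)$. Along this line $S'=\xi$ and $L\xi'=-2L'\xi-L''S$. Differentiating $\phi'=\ip{\partial h^m}S-\frac12\ip S{L'S}$ gives
\begin{equation}\label{eq:second}
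\phi''=\ip\xi{L\xi}-\tfrac12\ip S{L''S},\qquad
\phi'''=-3\ip\xi{L'\xi}-3\ip\xi{L''S}-\tfrac12\ip S{L'''S}.
\end{equation}
We claim that on every edge
\begin{equation}\label{eq:edge}
|\theta'|\le\|u^m\|\theta,\qquad|\theta''|\le4\beta\|u^m\|^2\theta,\qquad|\theta'''|\le(2\beta+3)\|u^m\|\,|\theta''| .
\end{equation}
If an end of the edge lies in $Z$, then $\theta$ is a multiple of the other density and the claim is clear. Otherwise put $a=\rho_i^m$, $b=\rho_j^m$ and $x=a/b$. The first bound follows from $a\,\partial_a\theta+b\,\partial_b\theta=\theta$, since both terms are nonnegative. The quantity $\zeta=bh_i^m-ah_j^m=ab(u_i^m-u_j^m)$ is constant along the line, and
\[
\theta''=\frac{\zeta^2}{b^3}f''(x)=bx^2f''(x)(u_i^m-u_j^m)^2,\qquad
\theta'''=\frac{\zeta^2}{b^3}\big(xf'''(x)(u_i^m-u_j^m)-3f''(x)u_j^m\big).
\]
This gives the third bound. By \eqref{eq:adm}, $x^\beta|f''(x)|$ is nondecreasing. Hence
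\[
\frac{f(x)}x\ge f'(x)\ge\int_x^\infty|f''|\ge\frac{x|f''(x)|}{\beta-1},
\]
which gives the second bound.

By \eqref{eq:edge} and Cauchy--Schwarz, $|\ip\xi{L''S}|\le\|u\|\sqrt{8\beta p_mq_m}$. Therefore
\[
|\phi'''|\le(2\beta+3+3\sqrt{2\beta})\|u\|(p_m+q_m)\le6\beta\|u\|\phi''.
\]
Next, \eqref{eq:incr} follows by applying \eqref{eq:flux} to $\partial\rho^m=LS$ and $\partial h^m=L'S+L\xi$. It yields
\[
\|h^{m+1}\|\le\big(1+\tau\sqrt{D\ell_m}/c'\big)\|h^m\|+\tau\sqrt{Dp_m/2}.
\]
Iterate from $h^0=0$, bound the product by the arithmetic--geometric mean inequality, and bound the sums by Cauchy--Schwarz. This proves \eqref{eq:coer}.
\end{proof}

The constant in \eqref{eq:coer} is exponentially large and degenerates at the boundary. The next lemma shows that the barrier removes both defects, uniformly in $M$.

\begin{lemma}\label{lem:key}
For $\rho\in U$ and $\eps>0$, we have $|B'''|\le6\|u\|B''$, $\|u\|^2\le2MB''$, and
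\begin{equation}\label{eq:key}
\|u\|^2\le\big(4+32DA(\rho)+D\eps\big)\big(A''/\eps+B''\big).
\end{equation}
\end{lemma}

\begin{proof}
Direct differentiation gives
\[
\psi'=-\frac\tau{r(r^2+\tau)},\qquad\psi''=\frac{\tau(3r^2+\tau)}{r^2(r^2+\tau)^2},\qquad
\frac{r\psi'''}{\psi''}=\frac{6r^2}{3r^2+\tau}-2-\frac{4r^2}{r^2+\tau}\in[-6,0].
\]
This proves the first claim. It also gives
\begin{equation}\label{eq:Blow}
B''\ge\tau\sum_{i,m}(\alpha_i^m)^2,\qquad\text{where }\ \alpha_i^m=\frac{|u_i^m|}{\sqrt{(\rho_i^m)^2+\tau}},
\end{equation}
and the second claim follows because $\rho_i^m\le1$.

Let $\|u\|$ be attained at $(i,m)\in\mathcal I$, and drop the index $i$. Let $n\le m$ be the largest index with $\rho^n\le\sqrt\tau$, or $n=0$ if there is none. Then $(u^n)^2\le2B''$, by \eqref{eq:Blow} or because $u^0=0$.

For $n\le k<m$, the number $R_k=\max(\rho^k,\rho^{k+1})$ exceeds $\sqrt\tau$. Thus
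\[
|u^k|+|u^{k+1}|\le\sqrt2\,R_k(\alpha^k+\alpha^{k+1}).
\]
The discrete product rule has the two forms
\[
\partial h^k=\rho^{k+1}\partial u^k+u^k\partial\rho^k=\rho^k\partial u^k+u^{k+1}\partial\rho^k .
\]
Using the form that contains $R_k$, we obtain from \eqref{eq:incr} that
\[
R_k|\partial u^k|\le2\|u\|\sqrt{D\ell_k}+\sqrt{Dp_k/2}.
\]
Sum the increments $(u^{k+1})^2-(u^k)^2=\tau(u^k+u^{k+1})\partial u^k$ and apply Cauchy--Schwarz:
\[
\|u\|^2\le2B''+4\sqrt2\,\|u\|\sqrt{DA(\rho)B''}+2\sqrt{DA''B''}.
\]
The middle term is at most $\frac12\|u\|^2+16DA(\rho)B''$. Since $4\sqrt{DA''B''}\le4A''/\eps+D\eps B''$, this proves \eqref{eq:key}.
\end{proof}

We call the part of the algorithm during which the counter equals $j$ \emph{stage $j$}. The length of a stage is governed by
\[
\Theta=\sum_{(i,m)\in\mathcal I}\frac\tau{(\rho^m_{*,i})^2+\tau}.
\]
We always have $\Theta\le NM$. If $\rho_*$ is positive, then also $\Theta\le N/c^2$.

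\begin{lemma}\label{lem:stage}
The points $z$ stay in $U$. Stage $0$ takes at most $1+11\kappa^2(1+2B(z^{(0)}))$ iterations, and each later stage takes at most $1+11\kappa^2(3+2\Theta)$. Throughout stage $j\ge1$,
\begin{equation}\label{eq:gap}
A(z)-A_*\le6(1+\Theta)\eps_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $J_\eps=A+\eps B$. Its sublevel sets are compact subsets of $U$, so it has a minimizer $\rho_\eps\in U$. Initially $J_{\eps_0}(z)\le2A_0$.

Suppose that $J_{\eps_j}(z)\le2A_0$. On the set $\{\Phi_j\le\Phi_j(z)\}$ we then have $A\le2A_0$. As $\eps_j\le A_0$, Lemma~\ref{lem:key} gives $\|u\|^2\le65\min(\Lambda,M)\Phi_j''$ on this set. Hence
\[
|\Phi_j'''|\le6\beta\|u\|\Phi_j''\le2\kappa(\Phi_j'')^{3/2}
\]
there. We recall the usual analysis of a damped step \cite[Section~4.1]{Nes}, to show that it needs this inequality only on the sublevel set. If $\phi$ is the restriction of $\Phi_j$ to a line starting at $z$, then $(\phi'')^{-1/2}$ is $\kappa$-Lipschitz as long as $\phi\le\phi(0)$.

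For $\phi(t)=\Phi_j(z+td)$, this gives $\phi'(t)\le-\lambda^2+\lambda^2t/(1-\kappa\lambda t)$. The right side is negative for $t<1/(1+\kappa\lambda)$. So the damped step stays in the sublevel set, and it lowers $\Phi_j$ by at least $\kappa^{-2}(\kappa\lambda-\log(1+\kappa\lambda))$. This exceeds $1/(11\kappa^2)$ when $\kappa\lambda>\frac12$. Since $B\ge0$, the bound $J_{\eps_j}(z)\le2A_0$ persists in both branches of the algorithm.

If $\kappa\lambda\le\frac12$, take the line from $z$ to $\rho_{\eps_j}$, scaled so that $\phi''(0)=1$. Then $\phi'(t)\ge-\lambda+t/(1+\kappa t)$, so the minimizer is reached at some $t\le2\lambda$. By convexity,
\begin{equation}\label{eq:end}
\Phi_j(z)-\min\Phi_j\le2\lambda^2\le1\qquad\text{at the end of a stage.}
\end{equation}

It remains to compare consecutive stages. By convexity of $A$ and stationarity of $\rho_\eps$,
\[
A(\rho_\eps)-A_*\le-\eps B'(\rho_\eps)[\rho_\eps-\rho_*]
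=\eps\sum_{\mathcal I}\frac{\tau(\rho_\eps-\rho_*)}{\rho_\eps(\rho_\eps^2+\tau)}\le\eps\Theta,
\]
because only entries with $\rho_\eps>\rho_*$ contribute positively. Write $\Delta_\eps(z)=J_\eps(z)-\min J_\eps$. From $A=2J_\eps-J_{2\eps}$ and $J_{\eps/2}=\frac12(J_\eps+A)$ we get
\begin{equation}\label{eq:compare}
\begin{gathered}
A(z)-A_*\le2\Delta_\eps(z)+A(\rho_{2\eps})-A_*\le2\Delta_\eps(z)+2\eps\Theta,\\
2\Delta_{\eps/2}(z)\le\Delta_\eps(z)+A(z)-A_* .
\end{gathered}
\end{equation}
With \eqref{eq:end}, this gives $\Delta_{\eps_j}(z)\le(3+2\Theta)\eps_j$ at the start of stage $j\ge1$, and hence throughout it. The bound on the length of the stage follows, and so does \eqref{eq:gap}, by \eqref{eq:compare}. For stage $0$, use $\Phi_0\ge0$ and $\Phi_0(z^{(0)})=1+2B(z^{(0)})$.
\end{proof}

We next convert \eqref{eq:gap} into a bound on the distance to $\rho_*$. This needs care, since $A$ may be nondifferentiable at $\rho_*$ and $\theta$ may have infinite slope there.

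\begin{lemma}\label{lem:growth}
There is $C_\theta\ge2$, depending only on $\theta$, such that every $\rho\in X$ satisfies
\begin{equation}\label{eq:growth}
\|\rho-\rho_*\|^2\le\Gamma^2D\big(A(\rho)-A_*\big),\qquad\Gamma:=\Big(1+\frac{C_\theta\sqrt\Lambda}{cM}\Big)^M .
\end{equation}
In particular, the minimizer is unique.
\end{lemma}

\begin{proof}
Minimizing $A$ amounts to minimizing the convex function $\tau\sum_m\ell(\rho^m,\sigma^m)$ under the affine constraints $\sigma^m=\partial\rho^m$. The feasible point $(z^{(0)},\partial z^{(0)})$ lies in the relative interior of the domain of this function. Hence there are multipliers $S_*^m$ such that
\[
A_*\le\tau\sum_m\big[\ell(\rho^m,\sigma^m)+\ip{S_*^m}{\partial\rho^m-\sigma^m}\big]
\]
for all $\sigma$ and all nonnegative $\rho\in X$ \cite[Theorem~28.2]{Rock}. The choice $\sigma^m=L(\rho^m)S_*^m$ gives
\[
A_*\le K(\rho):=\tau\sum_m\big[\ip{S_*^m}{\partial\rho^m}-H(\rho^m,S_*^m)\big].
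\]
Put $v_*^m=\nabla S_*^m$. If $A(\rho)<\infty$ and $v^m=\nabla L(\rho^m)^{-1}\partial\rho^m$, completing the square gives
\begin{equation}\label{eq:square}
\frac\tau2\sum_m\|v^m-v_*^m\|_{\rho^m}^2=A(\rho)-K(\rho)\le A(\rho)-A_* .
\end{equation}
Taking $\rho=\rho_*$ shows that $\rho_*$ minimizes $K$ and that $\partial\rho_*^m=L(\rho_*^m)S_*^m$. Taking also $\rho=z^{(0)}$, and using the triangle inequality, we find
\begin{equation}\label{eq:vstar}
\tau\sum_m\|v_*^m\|^2_{\rho_*^m}\le2A_0,\qquad\tau\sum_m\|v_*^m\|^2_{z^{(0),m}}\le8A_0 .
\end{equation}

Let $A(\rho)<\infty$ and $\delta_m=\|\rho^m-\rho_*^m\|$. We claim that every edge with $v_{*,e}^m\ne0$ satisfies
\begin{equation}\label{eq:calm}
|\theta_e(\rho^m)-\theta_e(\rho_*^m)|\le\frac{\delta_m}c\big(\theta_e(\rho_*^m)+C\theta_e(z^{(0),m})\big).
\end{equation}
Suppose first that $\rho_*^m$ is positive at both ends. There $\rho^m$ lies between $(1-\delta_m/c)_+\rho_*^m$ and $(1+\delta_m/c)\rho_*^m$, so \eqref{eq:calm} follows from monotonicity and homogeneity. In the other cases it suffices to bound the left side by $C\delta_m$, because $\theta_e(z^{(0),m})\ge c$. This bound is clear if $\rho_*^m$ vanishes at both ends. It is also clear if $f'(0+)<\infty$, since $\theta$ is then Lipschitz.

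There remains the case in which exactly one end vanishes and $f'(0+)=\infty$. Along $\rho_*+s(z^{(0)}-\rho_*)$, the difference quotient of $\theta_e$ then tends to $+\infty$ as $s\downarrow0$. The difference quotients on all other edges and levels are bounded below, by concavity. As $v_{*,e}^m\neq0$, the slope of $K$ at $s=0$ would be $-\infty$, although $\rho_*$ minimizes $K$. So this case does not occur, and \eqref{eq:calm} is proved.

Now write
\[
\partial(\rho-\rho_*)^m=-\operatorname{div}_G^\theta\big(\rho^m(v^m-v_*^m)\big)+\big(L(\rho^m)-L(\rho_*^m)\big)S_*^m .
\]
By \eqref{eq:flux} and \eqref{eq:calm},
\begin{gather*}
\delta_{m+1}\le(1+\tau b_m)\delta_m+\tau\sqrt{D/2}\,\|v^m-v_*^m\|_{\rho^m},\\
b_m=\frac{\sqrt{D/2}}c\big(\|v_*^m\|_{\rho_*^m}+C\|v_*^m\|_{z^{(0),m}}\big).
\end{gather*}
By \eqref{eq:vstar}, $\tau\sum_mb_m\le C_\theta\sqrt\Lambda/c$, so $\prod_m(1+\tau b_m)\le\Gamma$. Iterating from $\delta_0=0$ and using \eqref{eq:square} proves \eqref{eq:growth}.
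\end{proof}

The last lemma describes the full Newton step on the optimal face. For $y\in X_{Z_*}$ and directions $h$ in $X_{Z_*}$, put
\[
g(y)=\Big(\frac{6\beta\Gamma}c\Big)^2D\big(A(y)-A_*\big),\qquad|h|_*=g''(\rho_*)[h,h]^{1/2},\qquad\mathcal E(y)=400\,g(y).
\]

\begin{lemma}\label{lem:face}
Let $y\in X_{Z_*}$ and $r=|y-\rho_*|_*$. If $r\le\frac1{10}$, then $y\in U_{Z_*}$ and $r^2/3\le g(y)\le r^2$. If $\mathcal E(y)\le\frac12$, then $r\le\frac1{10}$, $y^+\in U_{Z_*}$ and $\mathcal E(y^+)\le\mathcal E(y)^2$.
\end{lemma}

\begin{proof}
On the compact set $\{g\le1\}$, Lemma~\ref{lem:growth} gives $\|y-\rho_*\|\le c/2$. So this set lies in $U_{Z_*}$, its paths have positive entries at least $c/2$, and $DA\le\Lambda$ on it. By \eqref{eq:coer}, $\|u\|\le(2\Gamma/c)\sqrt{DA''}$ there. Lemma~\ref{lem:der} then gives $|g'''|\le2(g'')^{3/2}$ on $\{g\le1\}$.

Let $h=y-\rho_*$ and $r\le\frac1{10}$. We use the Hessian comparison for self-concordant functions \cite[Theorem~4.1.6]{Nes}, whose proof involves only points of the segment. It states that
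\[
(1-r)^2g''(\rho_*)\preceq g''(\rho_*+th)\preceq(1-r)^{-2}g''(\rho_*)
\]
for $t\in[0,1]$, as long as the segment stays in $\{g\le1\}$. Since $g$ and $g'$ vanish at $\rho_*$, we get $g\le r^2<1$ on that part of the segment. By continuity the comparison holds up to $t=1$, and $r^2/3\le g(y)\le r^2$. Moreover,
\[
y^+-\rho_*=g''(y)^{-1}\int_0^1\big[g''(y)-g''(\rho_*+th)\big]h\,dt,
\]
so $|y^+-\rho_*|_*\le((1-r)^{-4}-1)r\le6r^2\le\frac1{10}$. Hence $y^+\in U_{Z_*}$ and $g(y^+)\le36r^4\le324\,g(y)^2$.

Finally, $g\ge\frac1{300}$ on the sphere $r=\frac1{10}$. By convexity, $\mathcal E(y)\le\frac12$ forces $r\le\frac1{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimizer is unique by Lemma~\ref{lem:growth}, and all Newton steps are defined by Lemma~\ref{lem:der}. Put $Q=6\Gamma^2\Lambda(1+\Theta)$. By \eqref{eq:gap} and \eqref{eq:growth}, in stage $j\ge1$ we have
\begin{equation}\label{eq:zj}
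\|z-\rho_*\|^2\le\Gamma^2D(A(z)-A_*)\le Q\,2^{-j}.
\end{equation}
As soon as $2^{j/2}>\max(Q,4/c^2)$, we have $\|z-\rho_*\|<2^{-j/4}\le c/2$, and therefore $Z=Z_*$.

Let $Pz$ be the projection of $z$ onto $X_{Z_*}$. Suppose that $j_*$ is such that
\begin{equation}\label{eq:jstar}
Z=Z_*\quad\text{and}\quad\mathcal E(Pz)\le\tfrac12\qquad\text{in all stages }j\ge j_* .
\end{equation}
Let $k_*$ be the iteration at which the counter reaches $j_*$. Then $y^{(k_*)}\in U_{Z_*}$ and $\mathcal E(y^{(k_*)})\le\frac12$. In every later iteration, Lemma~\ref{lem:face} shows that $y^+$ is a candidate in $U_{Z_*}$. Hence
\[
\mathcal E(y^{(k+1)})\le\mathcal E(y^{(k)})^2\qquad(k\ge k_*).
\]
Both quantities on the left of \eqref{eq:rate} are at most $\mathcal E(y^{(k)})$, so \eqref{eq:rate} holds. Lemma~\ref{lem:face} also gives $|y^{(k+1)}-\rho_*|_*\le35\,|y^{(k)}-\rho_*|_*^2$, which is Q-quadratic convergence. By Lemma~\ref{lem:stage},
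\begin{equation}\label{eq:count}
k_*\le C\min(\Lambda,M)\big(B(z^{(0)})+(1+\Theta)j_*\big).
\end{equation}
It remains to find $j_*$. We use $c\le1/N\le\frac12$ throughout.

(ii) Here $Z_*=\emptyset$ and $Pz=z$, so \eqref{eq:zj} gives $\mathcal E(Pz)\le CQc^{-2}2^{-j}$. Also $\Theta\le N/c^2$, $B(z^{(0)})\le N/c^2$ and $\log\Gamma\le C_\theta\sqrt\Lambda/c$. Thus \eqref{eq:jstar} holds with $j_*\le C\log(Q/c)\le C\sqrt\Lambda/c$, and \eqref{eq:count} gives the claim.

(i) Let $h=Pz-\rho_*$. The projection is nonexpansive in the Euclidean norm, so $\|h\|^2\le NMQ2^{-j}$. At $\rho_*$, \eqref{eq:edge} gives
\[
p_m+q_m\le2\ip{\partial h^m}{L^{-1}\partial h^m}+C\|u\|^2\ell_m .
\]
Every positive $\theta_e(\rho_*^m)$ is at least $c/C$. A connected graph with unit weights and at most $N$ vertices has spectral gap at least $N^{-2}$. So the positive eigenvalues of $L(\rho_*^m)$ are at least $c\,\omega_{\min}/(CN^2)$, and
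\[
|h|_*^2\le\frac{C\Gamma^2}{c^2}\Big(\frac{DN^3M^2}{c\,\omega_{\min}}+\frac\Lambda{c^2}\Big)NMQ\,2^{-j}.
\]
By Lemma~\ref{lem:face}, $\mathcal E(Pz)\le\frac12$ once the right side is at most $\frac1{800}$. Since $\log\Gamma\le CM\log(\Lambda/c)$ and $\Theta\le NM$, condition \eqref{eq:jstar} holds with $j_*\le CM\log(\Lambda D/(c\,\omega_{\min}))$. Finally $B(z^{(0)})\le CNM\log(1/c)$, and \eqref{eq:count} gives the claim.
\end{proof}

\begin{remark}
The constant $\Gamma$ may be exponential in $\sqrt\Lambda/c$. The bound in (ii) is polynomial because $\Gamma$ enters only through its logarithm. The algorithm does not need to know $\Gamma$, $\Theta$, $c$ or $Z_*$, and no strict complementarity is assumed.
\end{remark}

\subsection{Invertibility of the Jacobian}

We now turn to the systems of \cite{CCDZ}. Given a positive solution of \eqref{eq:geo}, let $\bar x$ be its vector of nodal values, and let
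\[
Y=\partial\rho(1)/\partial S(0):\mathbf 1^\perp\to\mathbf 1^\perp .
\]
Hypothesis (H2) says that $Y$ is invertible. From here on, constants may depend on the graph and the data, but not on $M$.

\begin{theorem}\label{thm:local}
A weight $\theta$ is concave if and only if $Y$ is invertible for every positive solution on every connected weighted graph. If $\theta$ is concave, the following also hold for each positive solution.
\begin{enumerate}
\item[(a)] For every $M$, Newton's method for $\widetilde{\mathbf F}$ converges locally and quadratically to $\bar x$.
\item[(b)] There are $M_0$, $C$ and $\eta>0$ such that, for $M\ge M_0$, each of $\widetilde{\mathbf F}$, $\mathbf F$ and $\mathbf F_{\rm s}$ has a solution $x_\tau$ with $\|x_\tau-\bar x\|\le C\tau$. If $\|x^{(0)}-\bar x\|\le\eta$, the Newton iterates for that system converge to $x_\tau$, and
\[
\|x^{(k+1)}-x_\tau\|\le C\|x^{(k)}-x_\tau\|^2 .
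\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be concave, and let $(h,\xi)$ solve the linearization of $\dot x=\mathcal V(x)$. Since $h\perp\mathbf 1$ and the mixed derivatives of $H$ cancel,
\[
\frac d{dt}\ip h\xi=\ip\xi{L(\rho)\xi}-\partial^2_\rho H[h,h]\ge\ip\xi{L(\rho)\xi}.
\]
If $h(0)=h(1)=0$, integration gives $\xi\equiv0$, and then $h\equiv0$. So $Y$ is invertible. The kernel of the Jacobian of $\widetilde{\mathbf F}$ at $\bar x$ consists of the nodal values of such pairs $(h,\xi)$, and is therefore trivial. As $\widetilde{\mathbf F}$ is a square $C^2$ system, (a) follows.

For (b), let $R$ be the residual of \eqref{eq:sys}. Near the trajectory and for small $\tau$, the maps $\mathcal V_\tau$ are uniformly bounded in $C^2$, and $\mathcal V_\tau(x,x)-\mathcal V(x)=O(\tau)$ in $C^1$. Hence $\|R(\bar x)\|\le C\tau$. Since the difference quotient is linear, $R'$ is Lipschitz on a fixed ball about $\bar x$, uniformly in $M$. The equation $R'(\bar x)\delta=r$ reads
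\[
\delta^{m+1}=\big(I+\tau\mathcal V'(\bar x^m)+O(\tau^2)\big)\delta^m+O(\tau\|r\|),
\]
where $\delta^0=(0,\xi^0)$ and the density component of $\delta^M$ is zero. The products of these matrices are uniformly bounded. By convergence of Euler's method, the full product tends to the fundamental matrix of the linearized equation at time $1$. Thus $(Y+o(1))\xi^0=O(\|r\|)$, and so $\|\delta\|\le C\|r\|$ for large $M$.

The Newton--Kantorovich theorem now gives a zero $x_\tau$ within $C\tau$ of $\bar x$. On a smaller fixed ball, $R'$ has a uniformly bounded inverse and a uniform Lipschitz constant. Taylor's formula then gives the quadratic estimate, with a radius $\eta$ independent of $M$.

Conversely, suppose that $\theta$ is not concave, so that $f''(x_0)>0$ for some $x_0$. On a single edge of weight $1$, solve the Hamiltonian system with masses $(a,b)$, where $a+b=\frac12$ and $a(0)/b(0)=x_0$. If the initial velocity is small and nonzero, the solution exists on $[0,1]$, its velocity $v$ does not vanish, and $f''(a/b)>0$ throughout.

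Take two copies $\{1,2\}$ and $\{1',2'\}$ of this edge, and join $1$ to $1'$ and $2$ to $2'$ by edges of weight $\omega_0$. The doubled solution $\rho=(a,b,a,b)$ has zero velocity on the new edges. It is therefore a positive solution on this $4$-cycle for every $\omega_0$.

Let $h=(\chi,0,-\chi,0)$ with $\chi(t)=\sin\pi t$. Then $\dot h-L'S=(r_1,r_2,-r_1,-r_2)$, where $r_1,r_2$ do not depend on $\omega_0$. Keeping only the new edges in the supremum that defines $\ell$ gives
\[
2\ell(\rho,\dot h-L'S)\le\frac{r_1^2}{\omega_0a}+\frac{r_2^2}{\omega_0b}.
\]
Formula \eqref{eq:second} does not use concavity. It shows that the second variation of $\int_0^1\ell(\rho,\dot\rho)\,dt$ in the direction $h$ is at most
\[
\frac1{\omega_0}\int_0^1\Big(\frac{r_1^2}a+\frac{r_2^2}b\Big)dt-\int_0^1\frac{f''(a/b)}b\,\chi^2v^2\,dt .
\]
This is negative for large $\omega_0$. Since $\partial_\sigma^2\ell$ is positive definite, Jacobi's theorem \cite[Chapter~5]{GF} says that the second variation is positive unless some $t_0\in(0,1]$ is conjugate to $0$. So $\partial\rho(t_0)/\partial S(0)$ is singular for some such $t_0$. The rescaled solution $(\rho(t_0t),t_0S(t_0t))$ has singular $Y$.
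\end{proof}

Together, the two theorems supply the initial guess that (H4) takes for granted.

\begin{corollary}\label{cor}
Let $\theta$ be admissible, let $\mu\ne\nu$, and suppose that \eqref{eq:geo} has a solution with $\rho_i(t)\ge\bar c>0$. Start Algorithm~\ref{alg} from the linear path. For all large $M$,
\[
k_*\le C(\theta,\beta)\,N\Big(1+\frac D{\bar c\lambda_2}\Big)^{3/2}\bar c^{\,-3}.
\]
Moreover, let $y=y^{(k)}$ with $k\ge k_*+2+\log_2\log_2M$, and put $S^{m+1}=L(y^m)^{-1}\partial y^m$ and $S^0=S^1$. Started from $(y,S)$, Newton's method for $\widetilde{\mathbf F}$ converges quadratically to $\bar x$, and Newton's method for $\mathbf F$ converges quadratically to a point within $C\tau$ of $\bar x$.
\end{corollary}

\begin{proof}
For large $M$, the solution of $\mathbf F_{\rm s}$ in Theorem~\ref{thm:local}(b) has densities at least $\bar c/2$. These densities form a critical point of the convex function $A$, so they equal $\rho_*$. The bound on $k_*$ follows from Theorem~\ref{thm:main}(ii) and \eqref{eq:Lambda}. By \eqref{eq:rate}, $\|y-\rho_*\|\le\tau^2$, and so $\|\partial y-\partial\rho_*\|\le2\tau$. Hence $(y,S)$ is within $C\tau\le\eta$ of $\bar x$, and Theorem~\ref{thm:local}(b) applies.
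\end{proof}

\subsection{Numerical integration error without positivity}

The discrete minimizer approximates \eqref{eq:OT} also when \eqref{eq:geo} has no positive solution. The proof uses the familiar device of mixing a path with a positive one; compare \cite{ERSS}.

\begin{proposition}\label{prop:error}
Let $\theta$ be concave and $\mu,\nu\in\mathcal P_o(G)$. Then $|2\min A-W(\mu,\nu)^2|\le C\sqrt\tau$. As $M\to\infty$, the piecewise linear interpolants of the minimizers of $A$ are precompact in $C([0,1];\mathbb R^N)$, and every limit point minimizes \eqref{eq:OT}.
\end{proposition}

\begin{proof}
Put $s=\sqrt\tau$ and $\gamma(t)=(1-t)\mu+t\nu$. We use two facts. First, $\rho\le\alpha\tilde\rho$ implies $\ell(\tilde\rho,\sigma)\le\alpha\ell(\rho,\sigma)$, by monotonicity and homogeneity of $\theta$. Second, $W$ is the infimum of the lengths $\int_0^1\sqrt{2\ell(\rho,\dot\rho)}\,dt$, and some path has speed $\sqrt{2\ell}\le W+\tau$ almost everywhere. This follows by reparametrizing proportionally to $\int_0^t(\sqrt{2\ell}+\epsilon)\,dt'$ with $\epsilon$ small.

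Take such a path $\rho$. It is uniformly Lipschitz by \eqref{eq:flux}. The path $\rho_s=(1-s)\rho+s\gamma$ has action at most $W^2/2+Cs$ and entries at least $sc_0$. Hence $\rho_s(t)\le(1+Cs)\rho_s(t_m)$ on $[t_m,t_{m+1}]$. By the first fact and Jensen's inequality, its nodal values have discrete action at most $(1+Cs)(W^2/2+Cs)$. This is the upper bound.

For the lower bound, let $\rho_*$ minimize $A$, and put $\rho^m=(1-s)\rho_*^m+s\gamma(t_m)$ and $\ell_m=\ell(\rho^m,\partial\rho^m)$. Then $A(\rho)\le\min A+Cs\le C$. By \eqref{eq:flux}, the linear interpolant satisfies $\rho^m\le(1+Cs\sqrt{\ell_m})\rho(t)$ on $[t_m,t_{m+1}]$. Bounding its length gives
\[
W\le\tau\sum_m\sqrt{2\ell_m}\,\big(1+Cs\sqrt{\ell_m}\big)\le\sqrt{2A(\rho)}+Cs,
\]
and so $W^2\le2\min A+Cs$.

Finally, by \eqref{eq:flux} the linear interpolants of $\rho_*$ are bounded in $H^1$. Along a subsequence they converge uniformly, their derivatives converge weakly, and the piecewise constant interpolants have the same limit. The convex functional $(\rho,\sigma)\mapsto\int_0^1\ell(\rho,\sigma)\,dt$ is weakly lower semicontinuous on $L^2$. So the limit has action at most $W^2/2$.
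\end{proof}

\section{Examples}\label{sec:ex}

The first example lists admissible weights. The second shows that Theorem~\ref{thm:main} covers data for which (H1) fails.

\begin{example}[Admissible weights]\label{ex:means}
The arithmetic mean has $f''=0$. The power mean of order $p<1$, $p\ne0$, is concave and satisfies
\[
\frac{xf'''(x)}{f''(x)}=p-2+(1-2p)\frac{x^p}{1+x^p}.
\]
It is thus admissible with $\beta=\max(3,2-p)$. The case $p=-1$ is the harmonic mean. Each function $x^s$ with $0\le s\le1$ is concave and satisfies \eqref{eq:adm} with constant $2$. Hence the geometric mean $f=x^{1/2}$ and the logarithmic mean $f=\int_0^1x^s\,ds$ are admissible with $\beta=3$.
\end{example}

\begin{example}[A vanishing density]
As in \cite{GLM}, take the path graph on $\{1,2,3\}$ with unit weights and the arithmetic mean. In the coordinates $(\rho_1,\rho_3)$,
\[
\ell(\rho,\sigma)=\frac{\sigma_1^2}{1-\rho_3}+\frac{\sigma_3^2}{1-\rho_1}.
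\]
Let $\mu=(\delta,\frac34-\delta,\frac14)$ and $\nu=(\delta,\frac12-\delta,\frac12)$ with $\delta=10^{-4}$. We claim that the minimizer $\rho$ of $A$ has a zero entry for every $M\ge2$.

Comparison with the linear path gives $\tau\sum_m(\partial\rho_3^m)^2\le1/(16(1-\delta))$. Hence $\tau\sum_m(\partial\rho_3^m-\frac14)^2\le\delta/8$, and in particular $\rho_3\le\frac34$. Suppose that $\rho$ is positive, and put $P^m=2\,\partial\rho_1^m/(1-\rho_3^m)$. Stationarity in $\rho_1^m$ gives $P^m-P^{m-1}\ge\tau(\partial\rho_3^m)^2$. So $\rho_1$ first decreases and then increases. Its total variation is at most $2\delta$, and $\tau\sum_m|P^m|\le16\delta$.

Let $w_m=t_m(1-t_m)$, so that $\tau\sum_mw_m\ge\frac18$. Summation by parts gives
\[
16\delta\ge\sum_{m=1}^{M-1}w_m(P^m-P^{m-1})\ge\tau\sum_{m=1}^{M-1}w_m\Big(\frac1{32}-\big(\partial\rho_3^m-\tfrac14\big)^2\Big)\ge\frac1{256}-\frac\delta{32},
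\]
which is false. This proves the claim. By Theorem~\ref{thm:local}(b), \eqref{eq:geo} has no positive solution for these data. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:error} still apply.
\end{example}

\section{Conclusion}

For admissible weights, a safeguarded Newton method computes the time-discrete Wasserstein geodesic between any two positive densities on any connected graph. It converges globally and quadratically, and for positive geodesics its iteration count is bounded independently of the time step. For the systems of \cite{CCDZ}, concavity of the weight is exactly the condition under which the invertibility hypothesis always holds.

Some questions remain. When the optimal density vanishes, our bound depends on $M$ and on the smallest positive entry of the discrete solution, and we do not know whether a bound uniform in $M$ holds. The exponents in Theorem~\ref{thm:main} and Proposition~\ref{prop:error} have not been optimized. The upwind weight of \cite{CCDZ} depends on the velocity and is not covered. The analysis assumes exact arithmetic, and we have not tested the algorithm numerically.

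\end{document}
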